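# On the Worst Extra Information in Bandit Learning: Better Never Than Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free and unbiased reward samples can increase the regret of a bandit algorithm. We fix a Gaussian instance, let the horizon $T$ grow, and determine which schedule of extra samples does the most damage. For the Upper Confidence Bound algorithm (UCB), the largest possible regret increase converges to an explicit positive constant, about $2/\Delta$ for each action with a small gap $\Delta$. Thompson Sampling (TS) also degrades, on every two-action instance with a positive gap and at every large horizon. Its largest regret increase is asymptotic to $\Delta^3/\big(16\sinh^2(\Delta^2/2)\log^2T\big)$. For both algorithms, the worst schedule consists of late samples of sub-optimal actions. We also show that a batch of $m$ such samples in round $T$ multiplies the probability that TS errs in that round by about $(1-m/m_*)^{-1/2}$, for $m$ below the critical size $m_*=\log T/(2\Delta^2)$. Beyond that size, the factor collapses to zero.

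## 1 Introduction

A bandit learner pays for what it learns by playing inferior actions. Free samples of those actions should therefore be the most useful data it can receive.

Krishnamurthy (2026) showed that free samples can nevertheless hurt. In that work, the harmful samples come from the *optimal* action, and they suppress the optimism of UCB. Its zero-noise analysis credits samples of sub-optimal actions with a saving, and suggests that Thompson Sampling gains from samples of either kind. On a fixed instance, its lower bound on the degradation of UCB is $O((\log T)^{3/2}/\sqrt T)$, which vanishes. This leads to our question:

> *On a fixed instance with a long horizon, which extra information is the most harmful, and how harmful is it?*

We answer it with exact leading constants. Once rewards are noisy, samples of the optimal action are asymptotically harmless. The damage comes from samples of sub-optimal actions that arrive late. They reopen a comparison that the algorithm had settled, and too little time remains to profit from the new data.

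### 1.1 Our Contributions

- **UCB degrades by a constant.** For any number of actions, we find the limit of the largest regret increase over all designs, and a design that attains it (Theorem 1).
- **More data can make Thompson Sampling err more often.** A single free sample raises the probability of a mistake in the next round. The effect grows with the batch size, and is unbounded at a critical size (Theorem 2).
- **Thompson Sampling degrades.** For two actions, we find the asymptotics of the largest regret increase over all designs, and the worst arrival times (Theorem 3).

### 1.2 Related Work

**Extra information.** The model and the notion of non-degradation are those of Krishnamurthy (2026). Gur and Momeni (2019) studied arbitrary arrivals of auxiliary samples and proved that UCB and TS are rate-optimal. They also treat such samples as rescaling time, and our Lemma 10 is a random counterpart of that idea. Shivaswamy and Joachims (2012), Banerjee et al. (2022) and Cheung and Lyu (2024) bound the regret when data arrive upfront. These bounds are too coarse to determine the sign of the differences studied here. In one-shot selection, Lam and Chiu (1976) showed that a larger sample can lower the probability of a correct choice.

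**Fine behaviour of UCB and TS.** Fan and Glynn (2022), Han et al. (2024) and Han (2026) prove limit theorems for play counts without extra information. We use Fan and Glynn's description of TS by waiting times driven by a random walk, but need errors of size $o(\log^{-2}T)$ in expectation. Boone (2023) showed that UCB makes its mistakes in bursts while TS does not. Theorem 1 measures the bursts that free samples can trigger.

**Techniques.** Lemma 4 adapts the geometric-variable argument of Agrawal and Goyal (2012). Conditioning a walk on its endpoint near a curved boundary is a standard device of nonlinear renewal theory (Woodroofe, 1982).

## 2 Setting and Preliminaries

There are $K$ actions, and action $i$ yields independent $\mathcal N(\mu_i,1)$ rewards. Action 1 is uniquely optimal, and $\Delta_i=\mu_1-\mu_i$. For $K=2$ we write $\Delta=\Delta_2$. The instance is fixed, limits are taken as $T\to\infty$, and $L=\log T$.

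**Extra information.** A *design* $D$ specifies how many free samples of each action arrive at the start of each round $t\le T$. It is fixed in advance and unknown to the learner. The design $\mathbf 0$ provides nothing. We call the number of samples held for an action, free or paid, its *position*. These samples are read in order from an i.i.d. *tape*, and $\hat\mu_{i,k}$ is the mean of the first $k$ entries of tape $i$.

**Algorithms and regret.** Both algorithms first play each action once. Afterwards, at positions $(n_i)$:

- UCB plays an action maximizing $\hat\mu_{i,n_i}+\sqrt{\alpha\log t/n_i}$, for a fixed $\alpha\ge2$.
- TS draws independent $\theta_i\sim\mathcal N(\hat\mu_{i,n_i},1/n_i)$ and plays the action with the largest draw.

The regret is $R(\mathrm{Alg},D,T)=\sum_i\Delta_i\,\mathbb E[\text{number of plays of }i]$.

**Definition (Worst-case degradation).**
$$\mathrm{Deg}(\mathrm{Alg},T)=\sup_D R(\mathrm{Alg},D,T)-R(\mathrm{Alg},\mathbf 0,T).$$

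The supremum is taken separately at each horizon. An algorithm is non-degrading on the instance at horizon $T$ exactly when $\mathrm{Deg}(\mathrm{Alg},T)=0$.

## 3 UCB degrades by a constant

Let $(S_j)_{j\ge0}$ be a random walk with standard normal steps and $S_0=0$.

**Theorem 1.** *For every $K\ge 2$ and $\alpha\ge2$,*
$$\mathrm{Deg}(\mathrm{UCB},T)\longrightarrow 2\sum_{i=2}^K\mathbb E\Big[\max_{j\ge0}\big(S_j-j\Delta_i/2\big)\Big]>0 .$$
*The limit is attained by giving one sample of every sub-optimal action in each round $T-j\lceil\sqrt T\rceil$, $1\le j\le\lceil L^2\rceil$. Designs that sample only the optimal action change the regret by $o(1)$, uniformly.*

The proof is in Appendix A, and we outline it here. Left alone, UCB stops playing a sub-optimal action at the *first* position where its index falls below $\mu_1$. The index is noisy, so it may rise above $\mu_1$ again at later positions. Late free samples carry the algorithm to these positions, and it then pays for every one of them.

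The limit does not depend on $\alpha$, so more exploration does not remove it. By Spitzer's identity, the contribution of action $i$ is $2\sum_{j\ge1}\mathbb E(S_j-j\Delta_i/2)_+/j$, which is asymptotic to $2/\Delta_i$ for small gaps.

## 4 Thompson Sampling can degrade

From here on, $K=2$.

### 4.1 The effect on a single round

Suppose that $m$ free samples of action 2 arrive in round $T$, and none arrive earlier. Samples of action 1 may arrive arbitrarily. Let $h_m$ be the probability that TS plays action 2 in round $T$, and put $m_*=L/(2\Delta^2)$.

**Theorem 2.** *Uniformly over the arrivals for action 1, we have $Th_0\to2/\Delta^2$, and the following hold.*

1. *For fixed $m\ge1$, $\ h_m-h_0=\dfrac{m+o(1)}{T\log T}$.*
2. *If $m/m_*\to\beta\in(0,1)$, then $h_m/h_0\to(1-\beta)^{-1/2}$.*
3. *If $m=\lfloor m_*\rfloor$, then $h_m/h_0\sim\dfrac{\Gamma(1/4)}{\sqrt{8\pi}}\Big(\dfrac{\log T}{3}\Big)^{1/4}$.*
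4. *If $m/m_*\to\beta\in(1,\infty)$, then $h_m/h_0\to0$.*

In particular, the conclusions hold for a balanced batch with $m$ samples of each action.

The proof is in Appendix C. The intuition is that the probability of playing action 2 behaves like a likelihood ratio, whose mean is preserved by new data. The mistakes after a batch come from runs with two features. The first $n$ samples suggested an inflated gap $\lambda\Delta$, with $n\lambda^2\Delta^2/2\approx L$. The batch then looked as good as action 1 and restored the true gap, so that $n\lambda\approx n+m$. These equations have two solutions when $m<m_*$. The solutions merge at $m_*$ and then disappear.

### 4.2 The effect on regret

Put $v_j=e^{j\Delta^2}-e^{(j-1)\Delta^2}$.

**Theorem 3.** *For every $\Delta>0$,*
$$\mathrm{Deg}(\mathrm{TS},T)\sim\frac{\Delta^3}{16\sinh^2(\Delta^2/2)\,\log^2T}.$$
*This is attained by giving $\lceil\sqrt{\log L}\rceil$ samples of action 2, the $j$-th when $\lfloor \Delta^2T/(2v_jL)\rfloor$ rounds remain. The first of these samples alone attains a fraction $1-e^{-\Delta^2}$ of it. In contrast, for large $T$, every design that gives a sample of action 2 before round $T/2$ lowers the regret.*

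The proof is in Appendix D. Suppose that the $j$-th sample arrives when a small fraction $w_j$ of the horizon remains. The effect in Theorem 2 adds about $w_j/L$ plays of action 2. The sample also multiplies the speed of exploration by a random factor of mean one. Since regret is concave in time, this saves about $v_jw_j^2/\Delta^2$ plays. The worst arrival time maximizes the difference.

## 5 Conclusion

On a fixed Gaussian instance, the most harmful extra information is late information about inferior actions. Both UCB and TS degrade, but the damage to TS vanishes as the horizon grows, while the damage to UCB does not. Our results are asymptotic, and the factor $(\log T)^{1/4}$ is modest at practical horizons. We leave open the extension of Theorems 2 and 3 to more actions and to other reward families.

## A Proof of Theorem 1

In all appendices, $c$ and $C$ are positive constants that do not depend on $T$ or on the design. The standard normal density is $\phi$, and its upper tail is $\bar\Phi$.

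Put $z=\sqrt{\alpha L}$ and $n_i^*=z^2/\Delta_i^2$. Call position $k\ge1$ of action $i\ge2$ *open* if $\hat\mu_{i,k}+z/\sqrt k>\mu_1$, and *closed* otherwise. Let $\tau_i$ be the first closed position, $O_i$ the number of open positions, and $N_i$ the number of plays.

**Step 1: a good event.** Let $T_\varepsilon$ be the number of rounds $t$ with $\inf_k(\hat\mu_{1,k}+\sqrt{\alpha\log t/k})<\mu_1-\varepsilon$. These rounds form an initial interval. A union bound over $k$ gives
$$\mathbb P(T_\varepsilon\ge t)\le2\varepsilon^{-2}t^{-1}e^{-\varepsilon\sqrt{2\log t}}.$$

Fix $\varepsilon=\min_{i\ge2}\Delta_i/4$. Under any design, each of $N_i,\tau_i,O_i$ is at most
$$T_\varepsilon+CL+\#\{k\ge L:\hat\mu_{i,k}>\mu_i+\varepsilon\}.$$
The first term is a fixed integrable variable, and the last has mean $o(1)$. So events of probability $o(1/L)$ contribute $o(1)$ to the three expectations.

Let $\gamma=L^{-4}$ and $t_0=\lceil L^{10}\rceil$. With probability $1-o(1/L)$, the following hold for all $i\ge2$:

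1. $T_\gamma<t_0$, $\ T_\varepsilon\le n_i^*/4$, and $\tau_i>n_i^*/2$.
2. $|\hat\mu_{i,k}-\mu_i|\le\varepsilon$ for $k\ge\sqrt L$, and $\hat\mu_{1,k}+z/\sqrt k<\mu_1+\gamma$ for $k\ge T/2$.
3. $|\hat\mu_{i,k}+z/\sqrt k-\mu_1|>2\gamma$ for all $k$.

Items 1 and 2 follow from the bound on $T_\varepsilon$ and Gaussian tails. By item 2, positions above $2n_i^*$ are closed with a constant margin. Item 3 fails at one of the remaining positions with probability $O(\gamma L^{3/2})$. We now work on this event.

**Step 2: counting plays.** After round $t_0$, the index of action 1 is at least $\mu_1-\gamma$, so action $i$ is played only at open positions.

In rounds $(T_\varepsilon,t_0]$, apart from initialization, action $i$ is played only at positions below $\sqrt L$. It thus has at most $T_\varepsilon+\sqrt L+2<\lfloor n_i^*/2\rfloor$ plays by round $t_0$. If its position at that time is at most $n_i^*/2$, these plays were at open positions or at position 0. Otherwise they are fewer than the open positions already passed. In both cases, $N_i\le1+O_i$.

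It follows that any $\lceil\sqrt T\rceil$ consecutive rounds contain a play of action 1. At such a play after round $T-T^{2/3}$, items 2 and 3 force every other action to be at a closed position. It stays there until its next free sample.

Hence $N_i=\tau_i$ if action $i$ has no free samples. Under the design in the theorem, every free sample arrives at a closed position, so no open position is skipped. The final position exceeds $L^2>2n_i^*$, and so $N_i=1+O_i$. Therefore
$$\mathrm{Deg}(\mathrm{UCB},T)=\sum_{i\ge2}\Delta_i\,\mathbb E[1+O_i-\tau_i]+o(1).$$

**Step 3: the limit.** Drop the index $i$, and put $U_k=k(\mu_1-\hat\mu_{k})$. The variable $1+O-\tau$ counts the open positions $n$ that are preceded by a closed one. Open positions above $2n^*$ and closed positions below $n^*/2$ contribute $o(1)$ to its mean.

Position $n$ is open when $v=z\sqrt n-U_n$ is positive. The density of $v$ is $n^{-1/2}\phi(z-\Delta\sqrt n-v/\sqrt n)$. For fixed $v$, its sum over $n\in[n^*/2,2n^*]$ tends to $2/\Delta$ and concentrates on $n\sim n^*$. This sum is $O(1)$ for $v\le\sqrt L$, and $O(\sqrt L)$ always.

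Given $v$, the variables $U_{n-j}-z\sqrt{n-j}$ are jointly Gaussian. Their means are $(1-j/n)(z\sqrt n-v)-z\sqrt{n-j}$, and their covariances are $\min(j,j')-jj'/n$. For $n\sim n^*$, their finite-dimensional laws converge to those of $S_j-j\Delta/2-v$.

For $j\le3n/4$, the mean is at most $-(jz/\sqrt n+v)/4$. So position $n-j$ is closed with conditional probability at most $e^{-c(j+v)}$. Dominated convergence gives
$$\mathbb E[1+O-\tau]\to\frac2\Delta\int_0^\infty\mathbb P\Big(\max_{j\ge1}(S_j-j\Delta/2)>v\Big)dv=\frac2\Delta\,\mathbb E\max_{j\ge0}(S_j-j\Delta/2).\qquad\blacksquare$$

## B Tools for Thompson Sampling

**Scales.** Put
$$a=(\log L)^2,\qquad b=(\log L)^3,\qquad \ell=\lceil(\log L)^4\rceil,\qquad \kappa=e^{\sqrt L},\qquad \nu=L^{-1}e^{-c\sqrt{\log L}}.$$
The notation $\tilde O$ hides powers of $\log L$, so that $\tilde O(\nu)=o(1/L)$. We write *negl* for a term that is $O(L^{-k})$ for every $k$, and *tiny* for a term that is $O(e^{-cb})$. A tiny term remains tiny when multiplied by $e^{o(b)}$.

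**The tape of action 2.** Define
$$U_k=k(\mu_1-\hat\mu_{2,k}),\quad Z_k=U_k/\sqrt k,\quad p_k=\bar\Phi(Z_k),\quad X_k=-\log p_k,\quad W_k=\Delta U_k-k\Delta^2/2 .$$
The sequence $W$ is a random walk with $\mathcal N(\Delta^2/2,\Delta^2)$ steps.

Let $M=\bar\Phi/\phi$ and $z(x)=\bar\Phi^{-1}(e^{-x})$. We use the standard facts
$$z'(x)=M(z(x)),\qquad zM(z)=1+O(z^{-2}),\qquad z(L)^2=2L+O(\log L).$$

Let $\rho$ be the first round after initialization in which TS holds at least $\kappa$ samples of action 1 when choosing. Let $N_0$ be the position of action 2 at that moment. Then $\rho\le\kappa+N_0+3$.

**Lemma 4 (Underestimating action 1).** *Fix $0<\varepsilon<\Delta/2$. Under any design, the number of plays of action 2 with $\theta_2\le\mu_1-\varepsilon$ is at most a variable $B_\varepsilon$. This variable is independent of tape 2, its law depends only on $\varepsilon$, and $\mathbb P(B_\varepsilon\ge x)\le x^{-1}e^{-\varepsilon\sqrt{\log x}}$ for large $x$. Consequently:*

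1. *The plays of action 2 by round $s$ at positions at least $n$ number at most $1+B_\varepsilon+V$, where $\mathbb EV\le se^{-n(\Delta-2\varepsilon)^2/2}+Ce^{-n\varepsilon^2/2}$.*
2. *Action 2 is played $T/4$ or more times with probability $\mathrm{negl}/T$. Events of probability $o(1/L)$ contribute $o(1)$ to its expected number of plays.*
3. *Fix tape 2, and suppose that $U_k\ge3\Delta k/4$ on a set of positions $I\subset[cL,CL]$. The probability that action 2 is played at $cL$ or more positions of $I$ before round $\rho$ is at most $\nu$.*

*Proof.* Draw $\theta_2$ first in each round. For each position $k$ of action 1, prepare an i.i.d. sequence of draws of $\theta_1$, to be used in the rounds with $\theta_2\le\mu_1-\varepsilon$. Let $B^{(k)}$ count the draws before the first one above $\mu_1-\varepsilon$. That draw causes a play of action 1, so we may take $B_\varepsilon=\sum_kB^{(k)}$.

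We have $\mathbb P(B^{(k)}\ge1)\le e^{-k\varepsilon^2/4}$. So the terms with $k>C\log x$ all vanish, except with probability $x^{-2}$.

Given tape 1, $B^{(k)}$ is geometric. Let $\pi=(\log x)^3/x$ and $z_\pi=\bar\Phi^{-1}(\pi)\sim\sqrt{2\log x}$. The success parameter of $B^{(k)}$ is below $\pi$ with probability $\bar\Phi(z_\pi+\varepsilon\sqrt k)\le\pi e^{-\varepsilon z_\pi}$. Otherwise, $B^{(k)}\ge x/(C\log x)$ has probability at most $e^{-c\log^2x}$. Summing over $k$ proves the tail bound, which also shows that $B_\varepsilon$ is integrable.

For item 1, let $V$ count the plays in question that have $\theta_2>\mu_1-\varepsilon$. Count them by position when $\hat\mu_{2,k}>\mu_2+\varepsilon$, and by round otherwise. Item 2 follows with $s=T$ and $n=CL$. For item 3, at most $2\kappa$ rounds are involved, and each has $\theta_2>\mu_1-\Delta/4$ with probability at most $e^{-cL}$. If none does, the event forces $B_{\Delta/4}\ge cL$. ∎

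**Walkers.** A *walker* on a sequence $(x_k)$ moves in continuous time, and makes a *paid jump* from site $k$ to $k+1$ at rate $e^{-x_k}$. It is also *pushed* one step by every free sample of action 2. Round $t+1$ corresponds to the time interval $(t,t+1]$, and its samples arrive at time $t$. If each site carries one Poisson clock, walkers with the same pushes stay ordered.

Let $f$ be the density of a sum of $k$ independent exponential variables. Writing $f$ as an integral over the simplex shows that $f(s)/s^{k-1}$ is decreasing. Hence
$$sf(s)\le k.\tag{1}$$

This allows us to *move the start* of an unpushed walker on at most $L^4$ sites. Crossing sites with $x_k<L-b$ takes time at most $Te^{-b/2}$, except with tiny probability. By (1), adding or removing such initial sites changes the law of the position at any time $s\ge Te^{-a}$ by a tiny amount.

Let $\mathcal G$ be the event that $|\hat\mu_{i,k}-\mu_i|\le Lk^{-1/3}$ for all $i$ and $k$. Its complement has probability $O(e^{-L^2/2})$, and we discard it when needed.

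**Lemma 5 (TS is a walker on $X$).** *Condition on tapes in $\mathcal G$ and on the history up to round $\rho$.*

1. *From round $\rho$ on, action 2 is played at position $k$ with probability $(1+\mathrm{tiny})p_k+O(T^{-3})$. Also, $p_k\le T^{-3}$ for $k\ge L^4$.*
2. *Suppose that $N_0\le L^4$ and that there are no pushes before time $t\in[T/2,T]$. The position at time $t$ is within tiny total variation of that of a walker started at $N_0$ at time 0.*
3. *Suppose that after $\rho$, TS is at a position $j$ with $\sup_{k\ge j}p_k\le T^{-1/2}$. Then it can be coupled to a walker at $j$ so that they agree at all integer times up to $T$, except with tiny probability.*

*Proof.* The probability of playing action 2 is
$$\bar\Phi\Big(\big(Z_k+\sqrt k(\hat\mu_{1,n_1}-\mu_1)\big)\big/\sqrt{1+k/n_1}\Big).$$
For $k\le L^4$, we have $|Z_k|\le L^{O(1)}$, and the argument is $Z_k+O(L^{O(1)}\kappa^{-1/3})$. For $k\ge L^4$, both the argument and $Z_k$ exceed $cL^2$. This gives item 1.

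Now couple TS with the discrete chain that moves with probability exactly $p_k$. The chain makes at most $L^4+1$ paid moves in expectation, so the coupling fails with tiny probability.

In item 3, the chain and the walker disagree in a round with probability $O(T^{-1/2}p_k)$, and the same argument applies.

In item 2, write the holding times of the chain as $\lceil E_k/(-\log(1-p_k))\rceil$, with standard exponentials $E_k$. They differ from $E_k/p_k$ by at most $1+E_k$. The jump times of chain and walker thus differ by at most $\sqrt T$, except with tiny probability. By (1), a jump falls that close to $t$ with tiny probability. ∎

Call a block $x=(x_0,\dots,x_r)$ *central* if $r\le2\ell$ and all $|x_j-L|\le\ell^2$. Let $\Psi_y(x)$ be the product of the $\mathcal N(y^2/2,y^2)$ densities at its increments. Put $\mathcal I=[L/\Delta^2,4L/\Delta^2]$.

**Lemma 6 (Local densities).** *The following hold uniformly over central blocks $x$.*

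1. *Let $n\asymp L$ and $y=z(L)/\sqrt n+\tilde O(1/L)$. Given $X_n=x_r$, the density of $(X_{n-r},\dots,X_{n-1})$ is $(1+\tilde O(1/L))\Psi_y(x)$.*
2. *The densities of $(X_{n-r},\dots,X_n)$ at $x$, summed over $n\in\mathcal I$, equal $(1+\tilde O(1/L))\frac2{\Delta^2}\Psi_\Delta(x)$. The same holds for $W$, with the factor $1+\mathrm{negl}$.*

*Proof.* The sequence $Z$ is Markov backwards, with $Z_{k-1}\mid Z_k\sim\mathcal N(Z_k\sqrt{1-1/k},\,1/k)$. So the density of $X_{k-1}$ at $x_{j-1}$, given $X_k=x_j$, is
$$\sqrt k\,M(z(x_{j-1}))\;\phi\big(\sqrt k\,z(x_{j-1})-\sqrt{k-1}\,z(x_j)\big).$$
The prefactor is $(1+\tilde O(1/L))/y$. The argument of $\phi$ is $y/2-(x_j-x_{j-1})/y+\tilde O(1/L)$, which has size $\tilde O(1)$. Multiplying over $j$ proves item 1.

For item 2, put $z=z(x_r)$ and $\zeta_n=z-\Delta\sqrt n$. The density of $X_n$ at $x_r$ is $M(z)\phi(\zeta_n)$, and we may take $y=\Delta+\zeta_n/\sqrt n$. The first two derivatives of $\log\Psi_y$ in $y$ are $\tilde O(1)$. Hence
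$$\Psi_y/\Psi_\Delta=1+c_x\zeta_n/\sqrt n+\tilde O(1/L)\,\zeta_n^2e^{|\zeta_n|},\qquad c_x=\tilde O(1).$$
The functions $\phi(\zeta_n)$ and $\zeta_n\phi(\zeta_n)/\sqrt n$ are smooth on the scale $\sqrt L$ and negligible at the ends of $\mathcal I$. By Euler–Maclaurin summation, their sums equal their integrals up to negl. These integrals are $2z/\Delta^2$ and $0$, up to negl. This proves the claim for $X$.

For $W$, the increments have density exactly $\Psi_\Delta$ and are independent of $W_{n-r}$. The same summation applies, together with
$$\int_0^\infty\frac{1}{\Delta\sqrt n}\,\phi\Big(\frac{x_0-n\Delta^2/2}{\Delta\sqrt n}\Big)dn=\frac2{\Delta^2}.\qquad\blacksquare$$

## C Proof of Theorem 2

Throughout, $m\le\log L$ or $m\asymp L$. For $z=z(x)\ge0$, define
$$\tilde z=\frac{z\sqrt n+m\Delta}{\sqrt{n+2m}},\qquad \zeta=\frac{z\sqrt n-(n+m)\Delta}{\sqrt{n+2m}},\qquad g_{n,m}(x)=\phi(\zeta)M(\tilde z)\le\frac12 .$$
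Gaussian convolution gives $\mathbb E[p_{n+m}\mid Z_n=z]=\bar\Phi(\tilde z)$. Since $(z-\Delta\sqrt n)^2+\tilde z^2=z^2+\zeta^2$, we obtain the exact identity
$$\mathbb E[p_{n+m};\,X_n\in dx]=e^{-x}g_{n,m}(x)\,dx.\tag{2}$$

Call $[L-a,L+a]$ the *band*, and call $n$ *relevant* if $|\zeta|\le b$ at $x=L$. Relevant $n$ satisfy $n\asymp L$ and $y_n:=z(L)/\sqrt n\ge\Delta-o(1)$. Across the band, $\zeta$ changes by $\tilde O(L^{-1/2})$. So on the band, $g_{n,m}(x)\sim g_{n,m}(L)$ for relevant $n$, and $g_{n,m}(x)$ is tiny for other $n$.

For $t\in[T/2,T]$, let $q_t(x_0,\dots,x_\ell)$ be $te^{-x_\ell}$ times the probability that an unpushed walker started at site 0 is at site $\ell$ at time $t$. Equivalently, $q_t$ is the density of $\log\sum_je^{x_j}E_j$ at $\log t$. By (1), $q_t\le\ell+1$. Define
$$H_m=\sum_{n\text{ relevant}}\int_{\rm band}g_{n,m}(x)\,\mathbb E\big[q_t(X_{n-\ell},\dots,X_n)\mid X_n=x\big]dx,\qquad I_m=\sum_{n\text{ relevant}}g_{n,m}(L).$$

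**Claim 7 (Localization).** *For $t=T-1$, we have $th_m=H_m+\tilde O(\nu)I_m+\mathrm{negl}$.*

*Proof.* Let $N$ be the position just before the batch. By Lemmas 4(2) and 5(1),
$$h_m=(1+\mathrm{tiny})\sum_n\mathbb E[p_{n+m};N=n]+\mathrm{negl}/T.$$
Since $\mathbb Ep_{n+m}\le e^{-n\Delta^2/4}$, we may restrict to $n\le CL$. For every $k\le n$ and $x\ge\log 2$, identity (2) gives
$$\mathbb E[p_{n+m};X_k\ge x]\le e^{-x}.\tag{3}$$

*Case 1: $X_n>L+a$.* By (3), this contributes $\mathrm{negl}/T$.

*Case 2: $X_n<L-a$.* By Lemma 5(2) and (1), the probability of $N=n$ given the tapes is $O(Le^{-a})$. If also $\max_{k\le n}X_k<L-4\log L$, this probability is $O(T^{-3})$, since TS would have to wait $cT/L$ rounds at one position. Applying (3) with $x=L-4\log L$, this case contributes $\mathrm{negl}/T$.

*Case 3: $X_n=x$ lies in the band.* By (2), only relevant $n$ matter. Given $Z_n=z$, the law of $Z_k$ is $\mathcal N(z\sqrt{k/n},\,1-k/n)$. Also, $z-z(L-b)=O(b/\sqrt L)$. So for $k\le n-\ell$, the conditional probability of $X_k\ge L-b$ is at most $e^{-c(n-k)}$.

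Except with tiny conditional probability, we therefore have $X_k<L-b$ for all $k\le n-\ell$. Likewise, $U_k\ge3\Delta k/4$ for all $k\in[n/4,n/2]$.

On such tapes, we apply Lemma 5(2) and move the start to $\max(N_0,n-\ell)$. If $N_0\le n/2$, then $tp_n$ times the conditional probability of $N=n$ equals $q_t+\mathrm{tiny}$. Otherwise it is at most $\ell+1+\mathrm{tiny}$. The second alternative has probability at most $\nu$, by Lemma 4(3). Integrating against (2) proves the claim. ∎

**Claim 8 (Evaluation).** *Uniformly in $t\in[T/2,T]$, we have $H_m=(1+o(1))I_m$. If $m\le\log L$, then $H_m-H_0=m/L+\tilde O(L^{-3/2})$.*

*Proof.* Let $\omega_y$ be the density of $\log\sum_{j=0}^\ell e^{-W^y_j}E_j$, where $W^y$ is a walk from 0 with $\mathcal N(y^2/2,y^2)$ steps. By Lemma 6(1),
$$\mathbb E[q_t\mid X_n=x]=\omega_{y_n}(\log t-x)+\tilde O(1/L).$$
The sum inside the logarithm has mean $\ell+1$ and is at least $E_0$. So $\omega_y(\log t-x)$ integrates to $1-\mathrm{negl}$ over the band. This proves the first assertion.

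Now let $m\le\log L$. There are $\tilde O(\sqrt L)$ relevant $n$, and each has $y_n=\Delta+\tilde O(L^{-1/2})$. Comparing the laws of the $\ell$ steps gives
$$\|\omega_{y_n}-\omega_\Delta\|_1=\tilde O(L^{-1/2}).$$

Put $n'=n+2m$ and $\zeta'=z-\Delta\sqrt{n'}$. Expanding $\sqrt{1-2m/n'}$ gives $\zeta=\zeta'(1-m/n')+\tilde O(L^{-3/2})$ and $\tilde z=z+\tilde O(1/L)$. Therefore
$$g_{n,m}(x)=M(z)\phi(\zeta')\big(1+m\zeta'^2/n'\big)+\tilde O(L^{-2}).$$

Let $d_n=g_{n,m}-g_{n,0}$. On the band, the last formula gives $d_n(x)=\tilde O(1/L)$ and $d_n(x)-d_n(L)=\tilde O(L^{-3/2})$. In the sum over $n$, the leading terms cancel after a shift of index, leaving
$$\sum_nd_n(x)=M(z)\cdot\frac{m\Delta^2}{z^2}\cdot\frac{2z}{\Delta^2}+\tilde O(L^{-3/2})=\frac mL+\tilde O(L^{-3/2}).\tag{4}$$

We also have
$$H_m-H_0=\sum_n\int_{\rm band}d_n(x)\,\omega_{y_n}(\log t-x)\,dx+\tilde O(L^{-3/2}).$$
Replace $\omega_{y_n}$ by $\omega_\Delta$. For the constant part $d_n(L)$, this costs negl, because both densities have mass $1-\mathrm{negl}$. For the remainder, it costs $\tilde O(L^{1/2}L^{-3/2}L^{-1/2})$. Now (4) proves the second assertion. ∎

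A Riemann sum gives $I_0\to2/\Delta^2$. So Claims 7 and 8 prove $Th_0\to2/\Delta^2$ and part 1. For $m\asymp L$, it remains to evaluate $I_m$. Here $z=z(L)$, and $M(\tilde z)\sim1/(\Delta\sqrt{n+2m})$ for relevant $n$.

*Part 2.* Put $\lambda=z/(\Delta\sqrt n)$. The equation $\zeta=0$ reads $\lambda=1+(m\Delta^2/z^2)\lambda^2$, and $m\Delta^2/z^2\to\beta/4$. Its roots tend to $\lambda_\pm=2/(1\mp r)$, where $r=\sqrt{1-\beta}$. At a root, $d\zeta/dn=\Delta(\lambda/2-1)/\sqrt{n+2m}$. Summing the two Gaussian peaks gives
$$I_m\to\frac2{\Delta^2}\Big(\frac1{2-\lambda_-}+\frac1{\lambda_+-2}\Big)=\frac2{\Delta^2}\Big(\frac{1+r}{2r}+\frac{1-r}{2r}\Big)=\frac{2}{\Delta^2\sqrt{1-\beta}} .$$

*Parts 3 and 4.* The numerator of $\zeta$ equals
$$-\Delta\Big(\sqrt n-\frac z{2\Delta}\Big)^2+\Delta(m_*-m)+O(\log L).$$
If $\beta>1$, no $n$ is relevant, which proves part 4. If $m=\lfloor m_*\rfloor$, the relevant $n$ satisfy $n\sim m$, and
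$$I_m\sim\frac{2}{\Delta\sqrt3}\int_{\mathbb R}\phi\Big(\frac{\Delta s^2}{\sqrt{3m}}\Big)ds\sim\frac2{\Delta^2}\cdot\frac{\Gamma(1/4)}{\sqrt{8\pi}}\Big(\frac L3\Big)^{1/4}.\qquad\blacksquare$$

## D Proof of Theorem 3

We compare the walker on $X$ with the walker on $W$, for which a push is exactly a random change of time.

### D.1 The reference walk

For $Y\in\{X,W\}$, let $\sigma$ be the first index with $Y_\sigma\ge L-b$. Let $\mathcal T$ be the event that:

- **(T1)** $1.9\le\sigma\Delta^2/L\le2.1$, and $U_k\ge3\Delta k/4$ for $L/(2\Delta^2)\le k\le\sigma$;
- **(T2)** $|Y_k-Y_{k-1}|\le a$ whenever $|k-\sigma|\le\ell$;
- **(T3)** $Y_k\ge L+b$ for all $k\ge\sigma+\ell/2$.

The event $\mathcal T$ fails with tiny probability. Indeed, (T1) and (T2) hold if $|Z_k-\Delta\sqrt k|\le L^{1/4}$ and $|U_k-U_{k-1}|\le ca$ for all $k\le4L/\Delta^2$. Given (T1), a failure of (T3) requires $U_{\sigma+j}-U_\sigma\le Cb+0.6\Delta j$ for some $j\ge\ell/2$. By the strong Markov property, this has probability $O(e^{-c\ell})$.

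For a function $F$ of $(Y_\sigma,\dots,Y_{\sigma+\ell})$, write $\mathbb E_YF=\mathbb E[F;\mathcal T]$.

**Lemma 9 (Transfer).** *Suppose that $0\le F\le e^{o(b)}$ on blocks whose increments are at most $a$ in absolute value. Then $\mathbb E_XF=(1+\tilde O(1/L))\,\mathbb E_WF+\mathrm{tiny}$.*

*Proof.* Sum $F(Y_n,\dots,Y_{n+\ell})$ over those $n\in\mathcal I$ for which
$$\max(Y_{n-\ell},\dots,Y_{n-1})<L-b\le Y_n$$
and all increments of $(Y_{n-\ell},\dots,Y_{n+\ell})$ are at most $a$ in absolute value. On $\mathcal T$, only $n=\sigma$ qualifies. Off $\mathcal T$, the sum is at most $e^{o(b)}$. All qualifying blocks are central, so Lemma 6(2) applies. ∎

From now on, walkers start at $\sigma$ at time 0, unless stated otherwise. We set the rates beyond site $\sigma+\ell$ to zero. By (T3), this has a tiny effect up to time $e^aT$. Let $P_D^t$ be the expected number of paid jumps in $(t,T]$ under design $D$, given the tape.

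Write the push times as $(1-w_j)T$, with $w_1\ge w_2\ge\cdots$ and $w_j=0$ beyond the last push. Let $\xi_j$ be i.i.d. $\mathcal N(\Delta^2/2,\Delta^2)$, and define
$$\Lambda_j=e^{-\xi_1-\dots-\xi_j},\qquad\Theta_J=1+\sum_{j\le J}w_j(\Lambda_j-\Lambda_{j-1}),\qquad\Theta=\Theta_\infty .$$
Both sequences are martingales of mean one, and $\mathrm{Var}(\Lambda_j-\Lambda_{j-1})=v_j$.

**Lemma 10 (Pushes change time).**

1. *If $T/2\le t\le(1-w_1)T$, then $\mathbb E_WP_D^t=\frac2{\Delta^2}\mathbb E\log(T\Theta/t)+\mathrm{negl}$.*
2. *If $w_1\le1/2$ and $w\le1/2$, then $\mathbb E_WP_D^{(1-w)T}=\tilde O(w)$. This also holds for walkers started at $\sigma+i$, for any $i\le\ell$.*
3. *For every design and fixed $\delta>0$, $\ \mathbb E_W(P_D^0-P_{\mathbf 0}^0)\le\frac2{\Delta^2}\mathbb E\log(\Theta+\delta)+\mathrm{negl}$.*

*Proof.* The increments of $W$ after the starting site are i.i.d. and are revealed one at a time. We may therefore take those revealed by pushes from the separate sequence $(\xi_j)$. After $j$ pushes, all rates are multiplied by $\Lambda_j$. So the paid jumps are those of an unpushed walker run on an independent clock. This clock has mean speed one and reads $T\Theta$ at time $T$.

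In item 2, the time interval becomes one that starts after $T/2$ and has mean length $wT$. By (1), the first $\ell+1$ jumps have total intensity $O(\ell^2/T)$ there. This proves item 2.

Let $G(s)$ be the expected number of jumps of the unpushed walker by time $s$, counting at most $\ell+1$. Let $Te^{-a}\le s\le s'\le Te^a$. Using $\mathcal T$ and moving the start,
$$G(s')-G(s)=\sum_{n\in\mathcal I}\mathbb P\Big(s<\sum_{j=0}^\ell e^{W_{n+j}}E_j\le s'\Big)+\mathrm{tiny}.$$
The inner sum equals $e^{W_n+R}$, where $R$ is independent of $W_n$ and its law does not depend on $n$. Moreover, $|R|\le\ell^2/2$ except with tiny probability. Lemma 6(2) with $r=0$ gives
$$G(s')-G(s)=\tfrac2{\Delta^2}\log(s'/s)+\mathrm{negl}.$$
Since $\mathbb E\Theta=1$, the event $\Theta>e^a/2$ contributes negl. Item 1 follows. Item 3 follows from $G(T\Theta)\le G(T(\Theta+\delta))$. ∎

### D.2 Designs that do no harm

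**Lemma 11.**

1. *If $D$ samples only action 1, then $R(\mathrm{TS},D,T)\le R(\mathrm{TS},\mathbf 0,T)+\mathrm{negl}$.*
2. *If $w_1\ge1/2$, then $R(\mathrm{TS},D,T)\le R(\mathrm{TS},\mathbf 0,T)-c$ for large $T$.*

*Proof of item 1.* Use the same tapes in both runs. Attach to each pair of positions $(n_1,n_2)$ a single random choice of action, with the law prescribed by TS. This is a valid coupling, since a run visits each pair at most once. Continue both runs beyond $T$ if necessary.

The run under $\mathbf 0$ leaves each level $n_2=k$ at the first available pair that chooses action 2. By induction on $k$, the run under $D$ leaves that level with at least as large a value of $n_1$. Hence $N_0$ is no larger under $D$.

Given the tapes, let $\psi(j)$ be the expected position at time $T$ of the unpushed, untruncated walker on $X$ started at $j$. This function is increasing. Under either design, Lemmas 4(2) and 5 show that the expected number of plays is $\mathbb E[\psi(N_0\wedge T);\mathcal G]+\mathrm{negl}$. This proves item 1.

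*Proof of item 2.* By Lemmas 4(3) and 5(2), the expected number of plays under $\mathbf 0$ is at least
$$\mathbb E[\sigma;\mathcal T]+\mathbb E_XP^0_{\mathbf 0}-o(1)\ \ge\ 1.9L/\Delta^2-o(1).\tag{5}$$

*Case 1: at least $L/(2\Delta^2)$ samples of action 2 arrive by round $2\kappa$.* All plays at positions in $[0.25,0.5)\cdot L/\Delta^2$ then occur by round $2\kappa$. By Lemma 4(1), their expected number is $O(1)$. The same lemma, with a small $\varepsilon$, gives $O(1)$ expected plays at positions above $2.1L/\Delta^2$. The total is at most $1.85L/\Delta^2+O(1)$, which is below (5).

*Case 2: fewer samples arrive by round $2\kappa$.* On $\mathcal T$, the event $N_0>\sigma$ requires $cL$ plays before $\rho$ at positions in $[0.5,1.9]\cdot L/\Delta^2$. By Lemma 4(3) and 4(2), this event contributes $o(1)$ to the expected number of plays.

Suppose that $N_0\le\sigma$. When TS first reaches or passes $\sigma$, it is no further along than a walker started at $\sigma$ at time 0 with all the pushes. By Lemma 5(3), it stays no further along, except with tiny probability. Its expected number of plays is therefore at most $\mathbb E[\sigma;\mathcal T]+\mathbb E_XP_D^0+o(1)$.

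By Lemmas 9 and 10(3), this exceeds the left side of (5) by at most $\frac2{\Delta^2}\mathbb E\log(\Theta+\delta)+o(1)$. The function $w\mapsto\mathbb E\log(1+\delta+w(\Lambda_1-1))$ is concave with derivative zero at 0, so it decreases. Conditional Jensen then gives
$$\mathbb E\log(\Theta+\delta)\le\mathbb E\log\big(1+\delta+(\Lambda_1-1)/2\big).$$
This is a negative constant when $\delta$ is small. ∎

### D.3 Late designs

Let $0<w=w_1\le1/2$ and $t=(1-w)T$. Let $D'$ be $D$ with the samples of action 2 deleted, and put
$$\mathcal E=\big(R(\mathrm{TS},D,T)-R(\mathrm{TS},D',T)\big)/\Delta .$$
By Lemma 11, it remains to maximize $\mathcal E$ up to $o(L^{-2})$, and to attain the maximum with $D'=\mathbf 0$.

**Step 1: reduction to walkers.** The two runs agree up to time $t$. We claim that
$$\mathcal E=\mathbb E_X(P_D^t-P_{\mathbf 0}^t)+\tilde O(\nu w)+\mathrm{negl}.\tag{6}$$
Consider the plays after time $t$ in either run. The event $\rho>t$ contributes negl, by Lemma 4(2). By Lemma 5(1), so do $\mathcal T^c$ and the event $N_0>\sigma+\ell/2$.

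Otherwise, Lemma 5 couples these plays to the paid jumps of a walker started at $\sigma+i$, where $i=(N_0-\sigma)_+$. Given tape 2 in $\mathcal T$, the probability of $N_0>\sigma$ is at most $\nu$. For each $i$, the walker makes $\tilde O(w)+\mathrm{tiny}$ paid jumps in expectation, by Lemmas 9 and 10(2). Summing over $i\le\ell/2$ proves (6).

**Step 2: only very late samples matter.** Lemmas 9 and 10 turn (6) into
$$\mathcal E\le\tfrac2{\Delta^2}\mathbb E\log\Theta+\tilde O(w/L)+\mathrm{negl}.\tag{7}$$
By Jensen's inequality and strict concavity, $\mathbb E\log\Theta\le\mathbb E\log\Theta_1\le-cw^2$. So $\mathcal E\le\mathrm{negl}$ unless $w=\tilde O(1/L)$, which we now assume.

**Step 3: only a few samples matter.** Let $J=\lceil\sqrt{\log L}\rceil$. Each fixed moment of $\Lambda_J$ is $e^{O(J)}=L^{o(1)}$, and $\Theta_J\ge1/2$. Taylor's formula gives
$$\mathbb E\log\Theta\le\mathbb E\log\Theta_J=-\frac12\sum_{j\le J}v_jw_j^2+O(L^{-3+o(1)}).\tag{8}$$
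By (7), we have $\mathcal E\le0$ unless $w_J=\tilde O(v_J^{-1/2}/L)$, which we also assume.

Deleting the pushes after the $J$-th affects only the jumps after time $(1-w_J)T$. On $W$, it lowers their expected number by at most negl, by Lemma 10(1) and the first inequality in (8). By Lemmas 9 and 10(2), transferring this comparison to $X$ costs $\tilde O(w_J/L)+\mathrm{tiny}$. This is $o(L^{-2})$, since $v_J$ exceeds every power of $\log L$. For the upper bound, we may thus assume that there are at most $J$ pushes.

**Step 4: the exact expansion.** Let $N$ be the walker's site just before the pushes at time $t$. Set $w_0=w$ for both designs $D$ and $\mathbf 0$, and define
$$A=\mathbf 1\{Y_N\in\text{band}\}\;T\sum_{j=0}^J(w_j-w_{j+1})\,e^{-Y_{N+j}}.$$
Given the tape and $N$, a paid jump occurs after time $t$ with probability at least $1-e^{-A}\ge A-A^2$. Hence, for either design,
$$Q=P^t-\mathbb E[A-A^2\mid\text{tape}]\ \ge\ 0.$$
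On blocks with increments at most $a$, both $Q$ and $A^2$ are at most $e^{O(Ja)}=e^{o(b)}$.

Consider first the sequence $W$. Moving the start and applying Lemma 6(2) give
$$t\,\mathbb E_W[e^{-W_N};\text{band}]=\frac2{\Delta^2}+\mathrm{negl},\qquad t^2\,\mathbb E_W[e^{-2W_N};\text{band}]\le C\int e^s\omega_\Delta(s)\,ds=O(\ell).$$
The factors $e^{W_N-W_{N+j}}$ are independent of the past and distributed as $\Lambda_j$. The restriction to $\mathcal T$ has a tiny effect, by Cauchy–Schwarz. Thus
$$\mathbb E_WA=\frac{2wT}{\Delta^2t}+\mathrm{negl},\qquad\mathbb E_WA^2\le L^{-2+o(1)}.$$
Lemma 10(1) and (8) now give $\mathbb E_WQ\le L^{-2+o(1)}$. We apply Lemma 9 separately to $Q$ and to $\mathbb E[A^2\mid\text{tape}]$, and obtain
$$\mathbb E_XP^t-\mathbb E_WP^t=\mathbb E_XA-\mathbb E_WA+O(L^{-3+o(1)}).\tag{9}$$

Next we compute $\mathbb E_XA$. By (2),
$$H_j=\sum_{n\text{ relevant}}\mathbb E\big[(p_{n+j}/p_n)\,q_t;\,X_n\in\text{band}\big].$$
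Convexity of $-\log\bar\Phi$ gives $p_{n+j}/p_n\le\exp\big((Z_n-Z_{n+j})/M(Z_n)\big)$. Given $X_n$ in the band, this has second moment $e^{O(j)}$. So we may restrict to $\mathcal T$, by Cauchy–Schwarz. Moving the start then yields
$$t\,\mathbb E_X[p_{N+j};X_N\in\text{band}]=H_j+\mathrm{negl}.$$

Subtract (9) for $\mathbf 0$ from (9) for $D$. Using (6) and Lemma 10(1), and then (8) and Claim 8, we get
$$\begin{aligned}\mathcal E&=\frac2{\Delta^2}\mathbb E\log\Theta_J+\frac Tt\sum_{j=1}^J(w_j-w_{j+1})(H_j-H_0)+o(L^{-2})\\&=\sum_{j=1}^J\Big(\frac{w_j}L-\frac{v_jw_j^2}{\Delta^2}\Big)+o(L^{-2}).\end{aligned}$$
This holds uniformly over designs with at most $J$ pushes and $w=\tilde O(1/L)$.

**Step 5: optimization.** The $j$-th term is largest at $w_j=\Delta^2/(2v_jL)$, where it equals $\Delta^2/(4v_jL^2)$. These values of $w_j$ decrease in $j$, so after rounding to multiples of $1/T$ they define a design with $D'=\mathbf 0$. Finally,
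$$\sum_{j\ge1}\frac1{v_j}=\frac{1}{(e^{\Delta^2}-1)(1-e^{-\Delta^2})}=\frac1{4\sinh^2(\Delta^2/2)},$$
and the first term is a fraction $1-e^{-\Delta^2}$ of this sum. Multiplying by $\Delta$ gives the stated asymptotics. The last assertion of the theorem is Lemma 11(2). ∎
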